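\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,amsmath,mathrsfs,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\I}{\mathbb{I}_p}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title[Positivity threshold for the non-commutative hungry Toda lattice]{A sharp positivity threshold for the discrete non-commutative hungry Toda lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

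\begin{abstract}
The quasi-determinant solutions of the discrete non-commutative hungry Toda lattice are built from matrix-valued $\theta$-deformed bi-orthogonal polynomials, whose existence has been taken as a hypothesis. We show that for $\theta\neq1$ positive definiteness of the weight does not imply this hypothesis. For a positive definite weight on $(0,\infty)$ with finite moments and infinite support, it does hold if the condition number of the weight is at most $\big((\sqrt\theta+1)/(\sqrt\theta-1)\big)^2$ at every point. All non-commutative $\tau$-functions then have positive definite Hermitian part, and the corresponding solution of the lattice has no singularities. The constant is independent of the degree, the block size and the scalar part of the weight. It is the best such constant for every $\theta>0$, $\theta\ne1$, already for $2\times2$ rational weights on $[0,1]$. Strictly below the threshold, the singular values of the solution stay within a fixed factor of a scalar solution.
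\end{abstract}

\maketitle

\section{Introduction}\label{sec.1}

Positivity has accompanied integrable algorithms since Rutishauser introduced the qd-algorithm \cite{rutishauser}. When the discrete Toda equation is started from the moments of a positive measure on the half-line, its $\tau$-functions are positive Hankel determinants, and no division by zero occurs. The same positivity underlies the accuracy of the differential qd-algorithm \cite{fernando}. It persists for the hungry Toda equation, which is used to compute eigenvalues of totally nonnegative band matrices \cite{fukuda}. The polynomials behind that equation pair powers of $x$ with powers of $x^\theta$. They go back to Konhauser \cite{konhauser}, and they also describe the Muttalib--Borodin ensembles of random matrix theory \cite{borodin,claeys}. They exist for every positive weight on $(0,\infty)$ with finite moments, because the Vandermonde determinants in $x$ and in $x^\theta$ have the same sign.

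In the non-commutative setting the qd-algorithm is due to Wynn \cite{wynn}. For $\theta=1$, a positive definite matrix weight has positive definite block Hankel matrices, so its orthogonal polynomials exist \cite{damanik}. Gilson, Li and Shi \cite{gilson} introduced matrix-valued $\theta$-deformed bi-orthogonal polynomials. From their adjacent families, Wang, Li, Lu and Sun \cite{wang} derived the discrete non-commutative hungry Toda lattice and the generalized block qd-algorithm. Here both classical arguments are lost, since the block moment matrices are not Hermitian and their determinants are no longer integrals of products of two Vandermonde determinants. Accordingly, \cite{gilson,wang} assume that these matrices are invertible and call this the \emph{moment condition}.

Some neighbouring problems have been studied. For mixed multiple orthogonality, existence is deduced from Chebyshev properties of the weights or from total positivity; see \cite{manas} and the references there. In Wiener--Hopf theory, Markus and Matsaev \cite{markus} showed that every simple closed contour other than a circle carries a positive matrix function for which factorization fails. This suggests that positivity alone may fail here too, as the Riemann--Hilbert analysis for $\theta\ne1$ leads to non-circular contours \cite{claeys,charlier}. We know of no earlier criterion in terms of the eigenvalues of the weight which guarantees the moment condition in all degrees for any $\theta\neq1$.

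In this paper we ask how far a matrix weight may be from a scalar one before the moment condition can fail. The answer is given by the two numbers
\begin{equation}\label{constants}
\rho_\theta=\frac{2\sqrt\theta}{1+\theta},\qquad
\kappa_\theta=\frac{1+\rho_\theta}{1-\rho_\theta}=\left(\frac{\sqrt\theta+1}{\sqrt\theta-1}\right)^2,\qquad \theta>0,\ \theta\neq1.
\end{equation}
A positive definite weight on $(0,\infty)$, with finite moments and infinite support, satisfies the moment condition whenever the ratio of its extreme eigenvalues is pointwise at most $\kappa_\theta$. Its size and its eigenvectors may vary in any measurable way. No larger constant has this property.

Section \ref{sec.2} recalls the polynomials and the lattice. In Section \ref{sec.3} we construct a linear map from polynomials in $x$ to polynomials in $x^\theta$ which makes the real part of the bilinear form positive, and we deduce the moment condition and bounds for the $\tau$-functions. Section \ref{sec.4} applies this to the lattice and to block Hessenberg matrices, and proves that the threshold is sharp. Two examples are given in Section \ref{sec.5}, and Section \ref{sec.6} discusses the scope of the results. An inequality for hyperbolic functions, on which the construction depends, is proved in the Appendix.

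\section{A brief review of the moment condition and the lattice}\label{sec.2}

This section fixes notation, following \cite{gilson,wang}. We allow complex weights, since two of the proofs need them.

\subsection{The bilinear form and admissible weights}
Throughout, $\theta>0$ and $\theta\ne1$. Let $\mu\neq0$ be a positive Borel measure on $(0,\infty)$ with $\int x^t\,d\mu<\infty$ for all $t\geq0$, and let $N\leq\infty$ be the number of points in its support. Let $W:(0,\infty)\to\C^{p\times p}$ be a bounded Borel function. For $\alpha\geq0$ put
\[
\langle f,g\rangle_\theta^\alpha=\int f(x)W(x)g(x^\theta)^*\,x^\alpha d\mu(x),\qquad m_t=\int x^tW(x)\,d\mu(x).
\]
Here $f$ and $g$ are polynomials whose coefficients are $p\times p$ matrices or row vectors, and $*$ is the conjugate transpose. The block moment matrices are
\[
M_n^{(\alpha)}=\big(m_{\alpha+i+j\theta}\big)_{i,j=0}^{n-1}.
\]
If $M_n^{(\alpha)}$ is invertible, there are unique monic matrix polynomials $P_n^{(\alpha)}$ and $Q_n^{(\alpha)}$ of degree $n$ with
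\begin{equation}\label{orth}
\langle P_n^{(\alpha)},x^j\I\rangle_\theta^\alpha=\langle x^j\I,Q_n^{(\alpha)}\rangle_\theta^\alpha=H_n^{(\alpha)}\delta_{j,n},\qquad 0\le j\le n .
\end{equation}
The non-commutative $\tau$-function $H_n^{(\alpha)}$ is the last quasi-determinant of $M_{n+1}^{(\alpha)}$, that is, the Schur complement of $M_n^{(\alpha)}$ in $M_{n+1}^{(\alpha)}$.

We write $\|\cdot\|$ for the operator norm, and $\re H=(H+H^*)/2$.

\begin{definition}
The weight $W$ is \emph{admissible} if $\|W(x)-\I\|\le\rho_\theta$ for all $x$.
\end{definition}

\begin{remark}\label{rem.cond}
Let $V(x)\,d\nu(x)$ be a positive definite matrix measure with finite moments, and let $\lambda_-(x)\le\lambda_+(x)$ be the extreme eigenvalues of $V(x)$. Then $V\,d\nu=W\,d\mu$ with
\[
d\mu=\frac{\lambda_++\lambda_-}{2}\,d\nu,\qquad W=\frac{2V}{\lambda_++\lambda_-},\qquad \|W-\I\|=\frac{\lambda_+-\lambda_-}{\lambda_++\lambda_-}.
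\]
This $W$ is admissible exactly when the condition number $\lambda_+/\lambda_-$ is everywhere at most $\kappa_\theta$.
\end{remark}

\subsection{The lattice and the algorithm}
The variables of the hungry Toda-II lattice of \cite{wang} are given by
\begin{equation}\label{qe}
(q_n^{(\alpha)})^*=(H_{n-1}^{(\alpha)})^{-1}H_{n-1}^{(\alpha+\theta)},\qquad
(e_n^{(\alpha)})^*=(H_{n-1}^{(\alpha+1)})^{-1}H_{n}^{(\alpha)},\qquad e_0^{(\alpha)}=0.
\end{equation}
The next statement is from \cite{wang}. We recall its proof in order to cover finite $N$, complex $W$ and real $\theta$.

\begin{proposition}\label{prop.toda}
Suppose that $M_n^{(\alpha)}$ is invertible for all $\alpha\ge0$ and all integers $1\le n\le N$. Then $e_N^{(\alpha)}=0$ if $N<\infty$, and
\begin{equation}\label{toda}
\begin{aligned}
q_n^{(\alpha+1)}+e_{n-1}^{(\alpha+\theta)}&=q_n^{(\alpha)}+e_n^{(\alpha)},&&1\le n\le N,\\
e_n^{(\alpha+\theta)}q_n^{(\alpha+1)}&=q_{n+1}^{(\alpha)}e_n^{(\alpha)},&&1\le n<N.
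\end{aligned}
\end{equation}
\end{proposition}

\begin{proof}
Pairing with $\I,x\I,\dots,x^{n-1}\I$ and using \eqref{orth}, we get
\[
xQ_{n-1}^{(\alpha+\theta)}=Q_n^{(\alpha)}+q_n^{(\alpha)}Q_{n-1}^{(\alpha)},\qquad
Q_n^{(\alpha)}=Q_n^{(\alpha+1)}+e_n^{(\alpha)}Q_{n-1}^{(\alpha+1)}.
\]
These relations give two expansions of $xQ_{n-1}^{(\alpha+\theta)}$ in the basis $\{Q_k^{(\alpha+1)}\}$, and comparing them yields \eqref{toda}. If the support is $\{x_1,\dots,x_N\}$, then $Q_N^{(\alpha)}=\prod_k(x-x_k^\theta)\I$ and $H_N^{(\alpha)}=0$.
\end{proof}

For integer $\theta$ and finite $N$, the system \eqref{toda} is the generalized block qd-algorithm. Its input consists of the matrices $q_n^{(0)}$ and $e_n^{(0)},\dots,e_n^{(\theta-1)}$. The $k$-th sweep computes
\[
q_1^{(k)},\ e_1^{(k-1+\theta)},\ q_2^{(k)},\ e_2^{(k-1+\theta)},\ \dots,\ q_N^{(k)}
\]
in this order. It inverts the \emph{pivots} $q_1^{(k)},\dots,q_{N-1}^{(k)}$, and it \emph{breaks down} if one of them is singular.

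\section{Balanced nodes, a transfer map and positivity of the $\tau$-functions}\label{sec.3}

For $\theta=1$ and a positive definite weight, the moment condition follows by pairing a polynomial with itself. In this section we find the right partner for a polynomial when $\theta\ne1$. We assume $\theta>1$ until Section \ref{sec.3.3}, and we use the coordinate $s$ defined by $x=e^{2s}$. Measures are carried from one coordinate to the other without a change of name.

\subsection{Three hyperbolic functions and balanced nodes}
Define the odd functions
\begin{equation}\label{DEG}
\begin{gathered}
D(s)=\coth s-\coth\theta s,\qquad E(s)=\theta\coth\theta s-\coth s,\\
G(s)=\frac1{D(s)}=\frac{\sinh s\,\sinh\theta s}{\sinh(\theta-1)s}.
\end{gathered}
\end{equation}
The functions $E$ and $G$ are real-analytic on $\R$ and vanish at $0$. Since $\sinh\theta s>\theta\sinh s$ for $s>0$, we have
\begin{equation}\label{Dsign}
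0<D(s)<\coth s,\qquad -\frac1{\sinh^2s}<D'(s)<0\qquad(s>0).
\end{equation}
The following inequality is proved in the Appendix.

\begin{lemma}\label{lem.kernel}
Let $b_0,\dots,b_n$ be distinct real numbers. Let $y_0,\dots,y_n$ be real, not all zero, with $\sum_j y_j=0$. Then
\[
\sum_{j,k=0}^n y_jy_k\,E(b_j-b_k)\,G(b_k)>0 .
\]
\end{lemma}

For $a=(a_1,\dots,a_n)\in\R^n$ put
\[
R_a(x)=\prod_{j=1}^n(x-e^{2a_j}),\qquad \Omega_a(s)=R_a(x)R_{\theta a}(x^\theta).
\]
The function $\Omega_a$ is positive except at the \emph{nodes} $a_j$, where it vanishes. With $x_j=e^{2a_j}$ we have
\[
(x-x_j)(x^\theta-x_j^\theta)D(s-a_j)=2(x_jx^\theta-x_j^\theta x),
\]
so $\Omega_a(s)D(s-a_j)$ is real-analytic in $(s,a)$. We now choose the nodes by a topological argument, in the spirit of the existence proofs for Gaussian quadrature with multiple nodes \cite{barrow}.

\begin{lemma}\label{lem.nodes}
If $1\le n<N<\infty$, there are $a_1<\dots<a_n$ such that
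\begin{equation}\label{balanced}
F_j(a):=\int\Omega_a(s)D(s-a_j)\,d\mu=0,\qquad j=1,\dots,n.
\end{equation}
\end{lemma}

\begin{proof}
Let $[s_-,s_+]$ be the convex hull of the support, and put $\ell=s_+-s_-$. On the simplex $s_-\le a_1\le\dots\le a_n\le s_+$ use the gaps
\[
g_0=a_1-s_-,\qquad g_j=a_{j+1}-a_j\quad(0<j<n),\qquad g_n=s_+-a_n
\]
as coordinates, and put
\[
u_0=F_1,\qquad u_j=\frac{F_{j+1}-F_j}{a_{j+1}-a_j}\quad(0<j<n),\qquad u_n=-F_n.
\]
The integrand of $F_{j+1}-F_j$ is real-analytic and vanishes for $a_j=a_{j+1}$. Hence each $u_j$, and its integrand, extends continuously to the closed simplex.

We claim that $u_j>0$ on the face $g_j=0$. For $0<j<n$, the integrand on this face equals $-\Omega_a(s)D'(s-a_j)$ away from the nodes. By \eqref{Dsign} it is positive there, and by continuity it is nonnegative at the nodes. As $N>n$, some point of the support is not a node, so $u_j>0$. For $j=0$ and $j=n$ the claim follows in the same way from the sign of $D$.

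Let $u_j^+=\max(u_j,0)$ and $\Sigma=\sum_ju_j^+$. By Brouwer's theorem, the map $g_j\mapsto\ell(g_j+u_j^+)/(\ell+\Sigma)$ has a fixed point. At this point $\ell u_j^+=g_j\Sigma$ for all $j$, so the claim shows that all gaps are positive. If $\Sigma>0$, then all $u_j$ are positive, which gives the contradiction $0<F_1<\dots<F_n<0$. Therefore all $u_j\le0$. This means $0\ge F_1\ge\dots\ge F_n\ge0$.
\end{proof}

We call such nodes \emph{balanced}. They depend on $\mu$, $n$ and $\theta$, but not on $W$.

\subsection{The transfer map}
Fix distinct nodes $a_1,\dots,a_n$. Since $\coth(s-a_j)=(x+x_j)/(x-x_j)$, every row-vector polynomial $f$ of degree at most $n$ has a unique expansion
\begin{equation}\label{Phi}
f(x)=R_a(x)\Phi(s),\qquad \Phi(s)=c_0+\sum_{j=1}^nc_j\coth(s-a_j),
\end{equation}
with row vectors $c_j\in\C^p$. Define a polynomial $Tf$ of degree at most $n$ by
\begin{equation}\label{Psi}
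(Tf)(x^\theta)=R_{\theta a}(x^\theta)\Psi(s),\qquad \Psi(s)=c_0+\sum_{j=1}^nc_j\coth\theta(s-a_j).
\end{equation}
The polynomials $f$ and $Tf$ have the same coefficient in degree $n$, namely $c_0+\dots+c_n$. For $n=0$ there are no nodes and $Tf=f$.

\begin{theorem}\label{thm.transfer}
Let $\theta>1$ and $0\le n<N<\infty$, and define $T$ with balanced nodes. For every $p$, every admissible $W$ and every nonzero row-vector polynomial $f$ of degree at most $n$,
\[
\re\,\langle f,Tf\rangle_\theta^0>0.
\]
\end{theorem}

\begin{proof}
If $c_1=\dots=c_n=0$, the real part of the integrand is at least $(1-\rho_\theta)|c_0|^2\Omega_a$, and the assertion follows from $N>n$. Assume from now on that some $c_j$ with $j\geq1$ is nonzero.

Let $V$ be any matrix with $\|V-\I\|\le\rho_\theta$, and let $s$ be different from the nodes. Since $2\sqrt\theta\,|\Phi||\Psi|\le|\Phi|^2+\theta|\Psi|^2$,
\begin{equation}\label{pointwise}
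\begin{aligned}
(1+\theta)\re(\Phi V\Psi^*)&\ge(1+\theta)\re(\Phi\Psi^*)-|\Phi|^2-\theta|\Psi|^2\\
&=\re\big((\Phi-\Psi)(\theta\Psi-\Phi)^*\big).
\end{aligned}
\end{equation}
This is the elementary device behind the inequalities of Kantorovich type \cite{diaz}. By \eqref{DEG}, the two factors on the right are
\[
\Phi-\Psi=\sum_{j=1}^nc_jD(s-a_j),\qquad
v(s):=\theta\Psi-\Phi=(\theta-1)c_0+\sum_{k=1}^nc_kE(s-a_k).
\]
The function $v$ is regular at the nodes. Put $\gamma_j=\re\big(c_jv(a_j)^*\big)$. Then the right side of \eqref{pointwise} equals $\sum_j\gamma_jD(s-a_j)+\Delta(s)$, where
\[
\Delta(s)=\sum_{j,k=1}^n\re(c_jc_k^*)\,D(s-a_j)\big[E(s-a_k)-E(a_j-a_k)\big].
\]

For $1\le j\le n$ let $b_j=s-a_j$ and $y_j=D(b_j)c_j$. Let $b_0=0$ and $y_0=-(y_1+\dots+y_n)$. Since $c_k=G(b_k)y_k$ for $k\geq1$, $E$ is odd and $G(b_0)=0$, we find
\begin{align*}
\Delta(s)&=\sum_{j,k=1}^n\re(y_jy_k^*)\big[E(b_j-b_k)-E(b_0-b_k)\big]G(b_k)\\
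&=\sum_{j,k=0}^n\re(y_jy_k^*)\,E(b_j-b_k)\,G(b_k).
\end{align*}
Lemma \ref{lem.kernel}, applied to the real and imaginary parts of each component of the $y_j$, gives $\Delta(s)>0$. Multiplying \eqref{pointwise} by $\Omega_a(s)$, we obtain
\[
(1+\theta)\re\big(f(x)V(Tf)(x^\theta)^*\big)\ \ge\ \sum_{j=1}^n\gamma_j\,\Omega_a(s)D(s-a_j).
\]
This inequality is strict away from the nodes, and for fixed $V$ it extends to the nodes by continuity. Now take $V=W(x)$ and integrate. The right side integrates to zero by \eqref{balanced}, and $\mu$ has mass away from the nodes.
\end{proof}

\subsection{The moment condition and bounds for the $\tau$-functions}\label{sec.3.3}
We return to an arbitrary $\theta\ne1$ and an arbitrary $N\le\infty$.

\begin{theorem}\label{thm.main}
Let $W$ be admissible. For all $\alpha\ge0$ and $0\le n<N$, the matrix $M_{n+1}^{(\alpha)}$ is invertible and
\[
\re H_n^{(\alpha)}>0 .
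\]
In particular, this holds for every positive definite matrix measure on $(0,\infty)$ with finite moments and with condition number everywhere at most $\kappa_\theta$.
\end{theorem}

\begin{proof}
Absorbing $x^\alpha$ into $\mu$, we may take $\alpha=0$, and we drop the superscript. In the variable $x^\theta$, the matrix $M_{n+1}^*$ is the moment matrix of $W^*$ for the parameter $1/\theta$. Since $\rho_{1/\theta}=\rho_\theta$, we may assume $\theta>1$.

We may also assume $N<\infty$. Indeed, by Richter's theorem \cite{richter}, for any finite family of $\mu$-integrable real functions there is a finitely supported positive measure on $(0,\infty)$ which gives them the same integrals. Apply this to $1,x,\dots,x^{2n}$ and to the real and imaginary parts of the entries of $x^{i+j\theta}W(x)$, $0\le i,j\le n$. The matrix $M_{n+1}$ does not change. The scalar Hankel matrix of order $n+1$ stays positive definite, so the new measure has more than $n$ atoms.

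A left null vector of $M_{n+1}$ would give a nonzero row-vector polynomial $f$ of degree at most $n$ with $\langle f,Tf\rangle_\theta^0=0$. Theorem \ref{thm.transfer} excludes this. The same applies to $M_n$, so $P_n$ exists. Take $f=cP_n$ with a row vector $c\ne0$. The coefficient of $Tf$ in degree $n$ is $c$, and \eqref{orth} gives
\[
\re(cH_nc^*)=\re\,\langle f,Tf\rangle_\theta^0>0.
\]
The last assertion follows from Remark \ref{rem.cond}.
\end{proof}

Let $h_n^{(\alpha)}>0$ be the $\tau$-functions of the scalar measure $\mu$, obtained for $p=1$ and $W=1$. Because Theorem \ref{thm.main} covers complex weights, the Schwarz lemma turns it into a quantitative statement.

\begin{theorem}\label{thm.harnack}
Suppose that $\|W(x)-\I\|\le r\rho_\theta$ for all $x$, where $0<r<1$, and put $K=(1+r)/(1-r)$. For all $\alpha\ge0$ and $0\le n<N$, the singular values of $H_n^{(\alpha)}$ lie in $[K^{-1}h_n^{(\alpha)},Kh_n^{(\alpha)}]$.
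\end{theorem}

\begin{proof}
For $|z|<1$ the weight $W_z=\I+(z/r)(W-\I)$ is admissible. Let $F(z)$ be its $\tau$-function $H_n^{(\alpha)}$ divided by $h_n^{(\alpha)}$. By Theorem \ref{thm.main}, $F$ is holomorphic and $\re F>0$. Moreover $F(0)=\I$. Thus $Z=(F-\I)(F+\I)^{-1}$ is holomorphic, with $\|Z\|\le1$ and $Z(0)=0$. The Schwarz lemma gives $\|Z(r)\|\le r$. Hence both $F(r)=(\I-Z(r))^{-1}(\I+Z(r))$ and its inverse have norm at most $K$.
\end{proof}

\section{Regular solutions of the lattice and sharpness of the threshold}\label{sec.4}

We first apply these results to the lattice and to its spectral matrices. We then show that $\kappa_\theta$ cannot be increased.

\subsection{Regular solutions and absence of breakdown}
Let $\hat q_n^{(\alpha)}$ and $\hat e_n^{(\alpha)}$ be the positive scalar solution obtained from $h_n^{(\alpha)}$ by \eqref{qe}.

\begin{theorem}\label{thm.lattice}
Let $W$ be admissible. Then \eqref{qe} defines a solution of \eqref{toda} for all $\alpha\ge0$, with the following properties.
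\begin{enumerate}
\item The matrices $q_n^{(\alpha)}$, $1\le n\le N$, and $e_n^{(\alpha)}$, $1\le n<N$, have no eigenvalues in $(-\infty,0]$. In particular, for integer $\theta$ and finite $N$, the generalized block qd-algorithm started from this solution never breaks down.
\item Under the hypothesis of Theorem \ref{thm.harnack}, and for the same indices, the singular values of $q_n^{(\alpha)}/\hat q_n^{(\alpha)}$ and $e_n^{(\alpha)}/\hat e_n^{(\alpha)}$ lie in $[K^{-2},K^2]$. Every pivot then has condition number at most $K^4$.
\end{enumerate}
\end{theorem}

\begin{proof}
The solution exists by Theorem \ref{thm.main} and Proposition \ref{prop.toda}. The adjoint of each matrix in (1) has the form $H^{-1}\tilde H$ with $\re H>0$ and $\re\tilde H>0$. An eigenvalue $-t\le0$ would make $\tilde H+tH$ singular, although its Hermitian part is positive definite. Part (2) follows from Theorem \ref{thm.harnack}.
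\end{proof}

\begin{remark}
The variables of the hungry Toda-I lattice of \cite{wang} are also quotients of two $\tau$-functions, so they satisfy the same spectral and singular value bounds.
\end{remark}

\subsection{Eigenvalues of the block Hessenberg matrices}
Let $\mathscr J_n^{(\alpha)}$ be the $n\times n$ block Hessenberg matrix of the recurrence
\[
xQ_k^{(\alpha)}=Q_{k+1}^{(\alpha)}+\sum_{j\le k}\ell_{k,j}^{(\alpha)}Q_j^{(\alpha)},\qquad 0\le k<n.
\]
Below the threshold, its eigenvalues are confined to a lens which does not depend on $n$, $\alpha$ or $p$.

\begin{theorem}\label{thm.lens}
Let $\mu$ be supported in a bounded interval $[x_-,x_+]\subset[0,\infty)$, and let $W$ be Hermitian with $\|W(x)-\I\|\le\rho<\rho_\theta$ for all $x$. Define $\gamma\in(0,\pi/2)$ by
\[
\cos^2\gamma=\frac{1-\rho_\theta^2}{1-\rho^2}.
\]
If $z$ is an eigenvalue of $\mathscr J_n^{(\alpha)}$, $1\le n\le N$, then either $z\in[x_-^\theta,x_+^\theta]$, or this segment subtends at $z$ an angle greater than $2\gamma$.
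\end{theorem}

\begin{proof}
The superdiagonal blocks of $\mathscr J_n^{(\alpha)}$ equal $\I$. Hence an eigenvector has blocks $Q_k^{(\alpha)}(z)u$, where $u\ne0$ and $Q_n^{(\alpha)}(z)u=0$. So $Q_n^{(\alpha)}(z)$ is singular, and $cQ_n^{(\alpha)}(x)=(x-z)g(x)$ for a row vector $c\neq0$ and a row-vector polynomial $g$ of degree $n-1$. By \eqref{orth}, the matrix $M_n^{(\alpha)}$ of the measure $(x^\theta-\bar z)W\,d\mu$ is singular.

Suppose that the conclusion fails. Then $x^\theta-\bar z=e^{i\beta}|x^\theta-z|e^{i\eta(x)}$ on $[x_-,x_+]$, with a constant $\beta$ and $|\eta(x)|\le\gamma$. Up to the factor $e^{i\beta}$, the measure above equals $\tilde W\,d\tilde\mu$, where
\[
\tilde W=e^{i\eta}\cos\eta\;W,\qquad d\tilde\mu=\frac{|x^\theta-z|}{\cos\eta}\,d\mu.
\]
For an eigenvalue $t\in[1-\rho,1+\rho]$ of $W(x)$ we have
\[
|te^{i\eta}\cos\eta-1|^2=1-t(2-t)\cos^2\eta\le1-(1-\rho^2)\cos^2\gamma=\rho_\theta^2.
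\]
Thus $\tilde W$ is admissible, which contradicts Theorem \ref{thm.main}.
\end{proof}

\subsection{Sharpness}
The weights that approach the threshold are concentrated near many pairs of points, with the pairs far from each other in the coordinate $s$. In the bases \eqref{Phi} and \eqref{Psi}, their moment matrices are almost tridiagonal.

\begin{theorem}\label{thm.sharp}
Let $\kappa>\kappa_\theta$. There is a real symmetric positive definite $2\times2$ matrix measure, with condition number everywhere at most $\kappa$, for which $M_{n+1}^{(0)}$ is singular for some $n$ with $n+1<N$. It can be chosen with finite support. It can also be chosen as $V(x)\,dx$ on $(0,1]$, where $V$ is rational, without poles and positive definite on $[0,1]$.
\end{theorem}

\begin{proof}
Put $\rho=(\kappa-1)/(\kappa+1)\in(\rho_\theta,1)$ and $\varphi_0=\arcsin\rho$. Let $A=\coth t$ and $B=\coth\theta t$. Since $A/B\to\theta$ as $t\to0$, we can fix $t>0$ such that $2\sqrt{AB}/(A+B)<\rho$. Equivalently,
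\begin{equation}\label{tchoice}
|A-B|\sin\varphi_0>2\sqrt{AB}\cos\varphi_0 .
\end{equation}

\emph{Step 1: a tridiagonal form.} For $y=(y_0,\dots,y_n)\in\C^{n+1}$ put $y_j^\circ=(y_j+y_{j-1})/2$ and $y_j'=(y_j-y_{j-1})/2$. For $\varphi\in\C$ define
\begin{align*}
\mathcal B_\varphi(y,z)={}&\frac{A+B}2\big(e^{i\varphi}y_0\bar z_0+e^{-i\varphi}y_n\bar z_n\big)\\
&+\sum_{j=1}^n\sum_\pm e^{\pm i\varphi}(y_j^\circ\pm Ay_j')\overline{(z_j^\circ\pm Bz_j')}.
\end{align*}
The terms $\re(y_j'\overline{y_j^\circ})=(|y_j|^2-|y_{j-1}|^2)/4$ telescope. For real $\varphi$ this gives
\begin{align*}
\mathcal B_\varphi(y,y)={}&\cos\varphi\Big[\frac{A+B}2\big(|y_0|^2+|y_n|^2\big)+2\sum_{j=1}^n\big(|y_j^\circ|^2+AB|y_j'|^2\big)\Big]\\
&-2(A-B)\sin\varphi\sum_{j=1}^n\im\big(y_j'\overline{y_j^\circ}\big).
\end{align*}
Hence $\mathcal B_\varphi$ is Hermitian for real $\varphi$, and $\mathcal B_0$ is positive definite. For $y_j=e^{2ij\chi}$ with $\tan\chi=\operatorname{sgn}(A-B)/\sqrt{AB}$, we obtain
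\[
\mathcal B_{\varphi_0}(y,y)=(A+B)\cos\varphi_0+2n\cos^2\chi\Big(2\cos\varphi_0-\frac{|A-B|}{\sqrt{AB}}\sin\varphi_0\Big).
\]
By \eqref{tchoice} this is negative for large $n$. Fix such an $n$. The entire function $\varphi\mapsto\det\mathcal B_\varphi$ is then nonzero at $0$ and has a zero in $(0,\varphi_0)$.

\emph{Step 2: complex scalar weights.} Let $L>2t$, $a_j=jL$ for $0\le j\le n+1$, and $a=(a_1,\dots,a_n)$. In the coordinate $s$, define positive measures $\mu_\pm=\sigma_\pm/\Omega_a$ by
\[
\sigma_+=\frac{A+B}2\,\delta_{a_0}+\sum_{j=1}^n\delta_{a_j+t},\qquad
\sigma_-=\frac{A+B}2\,\delta_{a_{n+1}}+\sum_{j=1}^n\delta_{a_j-t}.
\]
Let $\Phi_y$ and $\Psi_y$ be the scalar functions \eqref{Phi} and \eqref{Psi} with $c_0=(y_0+y_n)/2$ and $c_j=y_j'$. As $L\to\infty$,
\[
\Phi_y(a_j\pm t)\to y_j^\circ\pm Ay_j',\qquad \Psi_y(a_j\pm t)\to y_j^\circ\pm By_j',
\]
and both functions tend to $y_0$ at $a_0$ and to $y_n$ at $a_{n+1}$. Therefore
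\[
\int\Phi_y\overline{\Psi_z}\;d\big(e^{i\varphi}\sigma_++e^{-i\varphi}\sigma_-\big)\longrightarrow\mathcal B_\varphi(y,z),
\]
locally uniformly in $\varphi$. Up to changes of basis that do not depend on $\varphi$, the form on the left is the moment matrix $M_{n+1}^{(0)}$ of $e^{i\varphi}\mu_++e^{-i\varphi}\mu_-$. By Hurwitz's theorem we can fix $L$ so large that its determinant is nonzero at $\varphi=0$ and has a zero with $0<\re\varphi<\varphi_0$.

At this zero we have a complex measure $w\,d\nu$, with $\nu$ the counting measure on $2n+2$ points, such that
\begin{equation}\label{scalar}
w\ne0,\qquad|\arg w|\le\varphi_0,\qquad M_{n+1}^{(0)}\text{ is singular}.
\end{equation}
A dilation of $x$ only rescales the rows and columns of the moment matrix, so we may move all atoms into $(0,1)$. Approximate $\mu_\pm$ weakly by $w_\pm(x)\,dx$, with polynomials $w_\pm>0$ on $[0,1]$, and apply Hurwitz's theorem again. This gives \eqref{scalar} with Lebesgue measure on $[0,1]$ as $\nu$ and a polynomial $w=e^{i\varphi}w_++e^{-i\varphi}w_-$.

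\emph{Step 3: real symmetric weights.} In either case, choose a polynomial $f=f_1+if_2\ne0$ of degree at most $n$, with $f_1,f_2$ real, such that $\int fw\,x^{j\theta}d\nu=0$ for $0\le j\le n$. Put
\[
\lambda=\frac{|w|^2}{\re w},\qquad\zeta=(w-\lambda)\frac{f_1+if_2}{f_1-if_2},\qquad
V=\begin{pmatrix}\lambda+\re\zeta&\im\zeta\\ \im\zeta&\lambda-\re\zeta\end{pmatrix}.
\]
After cancelling common factors, the fraction in $\zeta$ is regular and has modulus one on $\R$. Hence
\[
|\zeta|=|w-\lambda|=\lambda\,|\sin\arg w|\le\rho\lambda.
\]
The eigenvalues $\lambda\pm|\zeta|$ of $V$ are therefore positive, with ratio at most $\kappa$. The two entries of $(f_1,f_2)V$ are the real and imaginary parts of $\lambda f+\zeta\bar f=wf$. So the coefficients of $(f_1,f_2)$ form a left null vector of the matrix $M_{n+1}^{(0)}$ of $V\,d\nu$.
\end{proof}

\begin{remark}
For $p=1$, Theorem \ref{thm.main} says that Muttalib--Borodin determinants of order at most $N$ do not vanish when a nonvanishing complex weight $w$ satisfies $|\arg w|\le\arcsin\rho_\theta$. To see this, take $W=w/\lambda$ with $\lambda$ as in Step 3. By \eqref{scalar}, this sector cannot be widened.
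\end{remark}

The same constant is the threshold for the algorithm.

\begin{corollary}\label{cor.break}
Let $\theta\ge2$ and $k\ge1$ be integers, and let $\kappa>\kappa_\theta$. There is a finitely supported measure, with real symmetric positive definite $2\times2$ masses of condition number at most $\kappa$, for which the input of the generalized block qd-algorithm is well defined and the algorithm breaks down exactly in the $k$-th sweep.
\end{corollary}

\begin{proof}
Take the finitely supported measure of Theorem \ref{thm.sharp}, with atoms $x_1<\dots<x_N$. Put $\tau_n^{(\alpha)}=\det M_n^{(\alpha)}$ for $\alpha\in\mathbb Z$ and $n\le N$. By the Cauchy--Binet formula, $\tau_n^{(\alpha)}$ is a linear combination of the products $\prod_lx_l^{\alpha d_l}$ with $0\le d_l\le2$ and $\sum_l d_l=2n$. The coefficient of $(x_1\cdots x_n)^{2\alpha}$ is a product of Vandermonde determinants and determinants of masses, so it is nonzero. This term dominates as $\alpha\to-\infty$, and it is the only term when $n=N$.

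Thus there is a least integer $\alpha$ at which some $\tau_n^{(\alpha)}$ vanishes. Multiplying the measure by a power of $x$, we make this integer equal to $k+\theta$. Let $n$ be the least index with $\tau_n^{(k+\theta)}=0$; then $n<N$. Since $\det H_{m-1}^{(\alpha)}=\tau_m^{(\alpha)}/\tau_{m-1}^{(\alpha)}$, the formulas \eqref{qe} define the input and all quantities computed up to and including $q_n^{(k)}$. The matrix $q_n^{(k)}$ is singular, and all earlier pivots are invertible.

The relations \eqref{toda} among these quantities are rational identities in the masses. They hold near scalar masses by Theorem \ref{thm.lattice}, and hence wherever their terms are defined. So the algorithm does produce these quantities.
\end{proof}

\section{Examples}\label{sec.5}

Table \ref{tab} lists the threshold for several values of $\theta$. The two examples below lie on opposite sides of it, and all computations in them are exact.

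\begin{table}[h]
\caption{The constants \eqref{constants}.}\label{tab}
\centering
\begin{tabular}{ccccc}
\toprule
$\theta$&$2$&$3$&$4$&$9$\\ \midrule
$\rho_\theta$&$2\sqrt2/3$&$\sqrt3/2$&$4/5$&$3/5$\\
$\kappa_\theta$&$17+12\sqrt2\approx33.97$&$7+4\sqrt3\approx13.93$&$9$&$4$\\
\bottomrule
\end{tabular}
\end{table}

\begin{example}
Without a bound on the condition number, the moment condition can already fail for $M_2^{(0)}$. Let $\nu$ be any positive measure on $(0,\infty)$ with finite moments and at least four points in its support. Choose $\gamma$ strictly between $1$ and $\theta$, and consider $V_t\,d\nu$ with
\[
V_t(x)=\begin{pmatrix}1&x^\gamma\\x^\gamma&x^{2\gamma}+t\end{pmatrix}.
\]
This weight is positive definite for $t>0$. For $t=0$, the matrix $M_2^{(0)}$ pairs the powers of $x$ with exponents $(0,\gamma,1,1+\gamma)$ against those with exponents $(0,\gamma,\theta,\theta+\gamma)$. One of these lists is increasing, and the other has exactly one inversion. Andr\'eief's identity and the positivity of generalized Vandermonde determinants give $\det M_2^{(0)}<0$.

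On the other hand, $\det M_2^{(0)}$ is a quadratic polynomial in $t$ whose leading coefficient is the square of the scalar moment determinant. It therefore vanishes at some $t>0$. For $\theta=3$, $\gamma=2$ and $d\nu=e^{-x}dx$,
\[
\det M_2^{(0)}=324\,(t^2+876\,t-800),
\]
and the moment condition fails at $t=\sqrt{192644}-438\approx0.912$.
\end{example}

\begin{example}
Let $\theta=4$ and $d\mu=e^{-x}dx$. For an arbitrary real Borel function $\psi$, put
\[
W(x)=\mathbb I_2+\rho\begin{pmatrix}\cos\psi(x)&\sin\psi(x)\\ \sin\psi(x)&-\cos\psi(x)\end{pmatrix}.
\]
For $0\le\rho\le4/5$, all adjacent families of bi-orthogonal polynomials exist by Theorem \ref{thm.main}.

In the scalar case, $\int P_n^{(\alpha)}(x)x^{\alpha+t}d\mu/\Gamma(\alpha+t+1)$ is a monic polynomial in $t$ with zeros $0,4,\dots,4(n-1)$. This gives the classical value $h_n^{(\alpha)}=4^nn!\,\Gamma(\alpha+4n+1)$. For $\rho=2/5$ we have $r=1/2$ and $K=3$. Hence, for all $n$, $\alpha$ and $\psi$, the singular values of $H_n^{(\alpha)}$ are within a factor $3$ of $4^nn!\,\Gamma(\alpha+4n+1)$. Those of $q_{n+1}^{(\alpha)}$ are within a factor $9$ of $\prod_{j=1}^4(\alpha+4n+j)$.
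\end{example}

\section{Conclusions and discussions}\label{sec.6}

Positivity of the weight guarantees the moment condition when $p=1$ or $\theta=1$. We have shown that for $p\ge2$ and $\theta\ne1$ it does not, and that $\kappa_\theta$ is the largest bound on the pointwise condition number which guarantees it for all measures on $(0,\infty)$ with finite moments and all orders up to $N$. Up to this bound, the positivity of the scalar $\tau$-functions survives in the form $\re H_n^{(\alpha)}>0$.

The constant is sharp as a universal constant. For a fixed degree or a fixed scalar measure, such as the Laguerre measure, the threshold may be larger. We also do not claim that the factor $K$ or the lens of Theorem \ref{thm.lens} is optimal.

For the finite algorithm, Theorem \ref{thm.lattice} concerns measures with $N$ invertible masses, for which $\mathscr J_N^{(0)}$ has $N$ eigenvalues of multiplicity $p$. It does not cover an arbitrary block Hessenberg input, or the algorithm restarted from a truncation $\mathscr J_n^{(0)}$ with $n<N$. A criterion for these cases in terms of the input matrices would be useful. It is also natural to ask for the threshold on the whole real line when $\theta$ is an odd integer.

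\appendix
\section{Proof of Lemma \ref{lem.kernel}}

For a function $\lambda$ on $\R$ put
\begin{align*}
\mathcal E[\lambda]&=2\sum_{j,k}y_jy_kE(b_j-b_k)\lambda(b_k)\\
&=\sum_{j,k}y_jy_kE(b_j-b_k)\big(\lambda(b_k)-\lambda(b_j)\big).
\end{align*}
We must show that $\mathcal E[G]>0$. The kernel is that of a commutator of a convolution with a multiplication, so the question belongs to the Howland--Kato problem on positive commutators. Our argument for $1<\theta<2$ follows the idea of Kato's sufficient condition \cite{kato}. For large $\theta$ the poles of $G$ are too close to the real axis for that argument, and we use a direct estimate for all $\theta\ge2$. Positive commutators outside Kato's class were found, by a different method, by Frank and Ivanisvili \cite{frank}.

Put $\delta=\pi/(2\theta)$ and $S(s)=\sinh(\theta-1)s/\sinh\theta s$. We use two classical Fourier integrals:
\begin{gather}
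S(s)=\frac1{2\theta}\int_\R\frac{\sin2\delta\;e^{i\xi s}}{\cosh2\delta\xi-\cos2\delta}\,d\xi
=\frac{\sin2\delta}{4\theta}\int_\R\frac{e^{i\xi s}\,d\xi}{|\sinh\delta(\xi\pm i)|^2},\label{FS}\\
E(s)=\int_0^\infty D(\delta\xi)\sin\xi s\,d\xi.\label{FE}
\end{gather}
The second follows by rescaling from $\coth s-1/s=\int_0^\infty(\coth\frac{\pi\xi}2-1)\sin\xi s\,d\xi$.

The addition formula gives $E(s)\sinh s=(\theta-1)\cosh s-\theta S(s)$. With $X_j=e^{2b_j}$, this becomes
\begin{equation}\label{ES}
E(b_j-b_k)(X_k-X_j)=2\theta\sqrt{X_jX_k}\,S(b_j-b_k)-(\theta-1)(X_j+X_k).
\end{equation}
Let
\[
C(\xi)=\sum_jy_je^{i\xi b_j},\qquad U(\xi)=\frac{C(\xi)}{\sinh\delta\xi}.
\]
Since $C(0)=0$, the function $U$ is holomorphic for $|\im\xi|<2\theta$. It decays exponentially in the strip $|\im\xi|\le1$, and it is not identically zero. From \eqref{FS}, \eqref{ES} and $\sum_jy_j=0$ we get
\begin{equation}\label{Eexp}
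\mathcal E[e^{\pm2s}]=\pm\frac{\sin2\delta}2\int_\R|U(\xi\mp i)|^2\,d\xi,
\end{equation}
where the lower signs follow on replacing each $b_j$ by $-b_j$. In particular $\mathcal E[e^{2s}]>0$.

\subsection{The case $1<\theta<2$}
As a function of $x=e^{2s}$, we have $D=2/(x-1)-2/(x^\theta-1)$. Its only singularity in $\C\setminus(-\infty,0]$ is a simple pole at $1$. Cauchy's formula in this domain gives
\[
D=\frac{2(1-1/\theta)}{x-1}+\frac{2|\sin\pi\theta|}{\pi}\int_0^\infty\frac{t^\theta}{|t^\theta e^{i\pi\theta}-1|^2}\,\frac{dt}{x+t}.
\]
Hence $G=1/D$ maps the upper half-plane into itself. It is real and analytic on $(0,\infty)$, and $G\sim x/2$ as $x\to+\infty$. Its Nevanlinna representation therefore reads
\[
G=\text{const}+\frac x2+\int_{[0,\infty)}\Big(\frac t{1+t^2}-\frac1{x+t}\Big)\,d\sigma(t)
\]
with a positive measure $\sigma$.

The functional $\mathcal E$ vanishes on constants, and $\mathcal E[x]>0$ by \eqref{Eexp}. For $t\ge0$ put $u_j=y_j/(X_j+t)$, so that $\sum_ju_jX_j=-t\sum_ju_j$. By \eqref{ES},
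\[
\mathcal E\Big[\frac{-1}{x+t}\Big]=2\theta\sum_{j,k}u_ju_k\sqrt{X_jX_k}\,S(b_j-b_k)+2(\theta-1)\,t\,\Big(\sum_ju_j\Big)^2.
\]
This is nonnegative by \eqref{FS}. Thus $\mathcal E[G]>0$.

\subsection{The case $\theta\geq2$}
Put $\beta=\theta-1\geq1$. Then
\[
G(s)=\sinh2s-J(s),\qquad
J(s)=\frac{\sinh s\,\sinh(\theta-2)s}{\sinh(\theta-1)s}=\frac{\cosh\beta s-\cosh(\beta-2)s}{2\sinh\beta s}.
\]
We compare the contributions of both terms with $\mathcal N=\int_\R|U(\xi)|^2d\xi>0$.

Cauchy's theorem for the holomorphic function $U(\xi)\overline{U(\bar\xi)}$ gives $\mathcal N=\int_\R U(\xi+i)\overline{U(\xi-i)}\,d\xi$. Hence, by \eqref{Eexp},
\begin{equation}\label{mainterm}
\mathcal E[\sinh2s]=\frac{\sin2\delta}4\int_\R\big(|U(\xi-i)|^2+|U(\xi+i)|^2\big)\,d\xi\ \ge\ \frac{\mathcal N}2\sin2\delta .
\end{equation}

Next let $\eta>0$. By \eqref{FE},
\[
\sum_ky_kE(b-b_k)=\frac1{2i}\int_\R D(\delta\xi)\,e^{i\xi b}\,C(-\xi)\,d\xi,
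\]
and the integral converges absolutely because $C(0)=0$. Since $E$ is odd, it follows that
\[
\mathcal E[e^{i\eta s}]=i\int_\R D(\delta\xi)\,C(\xi+\eta)\,C(-\xi)\,d\xi .
\]
Averaging this with the result of the substitution $\xi\mapsto-\xi-\eta$, we obtain
\[
\mathcal E[e^{i\eta s}]=\frac i2\int_\R\big[D(\delta\xi)-D(\delta\xi+\delta\eta)\big]\,C(\xi+\eta)\,C(-\xi)\,d\xi .
\]
For nonzero real $t$ and $t'$, we have
\[
|D(t)-D(t')|\le|\coth t-\coth t'|=\frac{|\sinh(t-t')|}{|\sinh t\,\sinh t'|}.
\]
This follows from the bound on $D'$ in \eqref{Dsign} if $tt'>0$, and from the bound on $D$ if $tt'<0$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{sinterm}
\big|\mathcal E[\sin\eta s]\big|\le\big|\mathcal E[e^{i\eta s}]\big|\le\frac{\sinh\delta\eta}2\int_\R|U(\xi+\eta)U(\xi)|\,d\xi\le\frac{\mathcal N}2\sinh\delta\eta .
\end{equation}

It remains to write $J$ as a positive combination of sines. Put $\lambda_l=\pi l/\beta$ for $l\geq1$. The function $J$ is odd, and its singularities are at most simple poles at $\pm i\lambda_l$, with residue $\beta^{-1}\sin^2\lambda_l$. Since $|\beta-2|\le\beta$, it is uniformly bounded on the boundaries of the squares with vertices $(l+\frac12)\frac\pi\beta(\pm1\pm i)$. Its partial fraction expansion is therefore
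\[
J(s)=\frac2\beta\sum_{l\ge1}\frac{s\,\sin^2\lambda_l}{s^2+\lambda_l^2}=\int_0^\infty k(\eta)\sin\eta s\,d\eta,\qquad
k(\eta)=\frac2\beta\sum_{l\ge1}e^{-\lambda_l\eta}\sin^2\lambda_l\ge0 .
\]
The sum and the integral converge absolutely for $|\im s|<\pi/\beta$, and this strip contains $s=i\delta$. Using \eqref{sinterm} and $\theta\delta=\pi/2$, we find
\[
|\mathcal E[J]|\le\frac{\mathcal N}2\int_0^\infty k(\eta)\sinh\delta\eta\,d\eta=\frac{\mathcal N}2\,\frac{J(i\delta)}i=\frac{\mathcal N}2\tan\delta\,\cos2\delta .
\]
Together with \eqref{mainterm}, this yields
\[
\mathcal E[G]\ge\frac{\mathcal N}2\big(\sin2\delta-\tan\delta\cos2\delta\big)=\frac{\mathcal N}2\tan\delta>0,
\]
which completes the proof of Lemma \ref{lem.kernel}.\qed

\end{document}
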